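# Minimax Probe Complexity of the Pseudo-Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many states of a Markov trajectory must be read to estimate the pseudo-spectral gap to relative error $\varepsilon$, when the estimator chooses the times at which it looks. Consider ergodic chains on $d\ge4$ states with stationary minimum at least $p$, pseudo-spectral gap at least $g$, and holding probabilities at least $\alpha\ge0$. For small $g$ and $\varepsilon$, we prove that the minimax number of probes is
$$\tilde\Theta\left(\frac1{p\,\varepsilon^2\max\{g,\alpha,\varepsilon\}}\right).$$
The probes lie in a trajectory of length $\tilde O((pg\varepsilon^2)^{-1})$, which the best previous estimator reads in full. For slowly mixing chains the inverse-gap factor therefore disappears: the cost is $(p\varepsilon^3)^{-1}$ in general and $(p\varepsilon^2)^{-1}$ for lazy chains, up to logarithms. The second rate requires probing backward in time. For lazy doubly stochastic chains, forward procedures can need $\Omega(d^{3/2}\varepsilon^{-2})$ probes, whereas bisection needs $\tilde O(d\varepsilon^{-2})$. The main estimate shows that the trajectories of any chain are nearly geodesic in the resistance metric of its additive reversibilization.

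## 1 Introduction

Estimating the relaxation time of an unknown chain has two costs. The chain must run long enough, and its states must be read. These costs differ when the trajectory is a stored recording or simulation in which identifying the state of a frame is expensive. A slow chain must run for a long time, but that does not imply that much of its trajectory has to be inspected.

The first cost is well understood for Paulin's pseudo-spectral gap $\gamma_{\rm ps}$ [10]. Write $\pi_\star$ for the least stationary probability, and let a tilde hide logarithms. Levin and Peres [7] and Hsu et al. [3] showed that length $\tilde O((\pi_\star\gamma_{\rm ps}\varepsilon^2)^{-1})$ suffices under reversibility. Wolfer and Kontorovich [14, 15] treated nonreversible chains and obtained the inverse-gap rate at a fixed approximation factor. The manuscript [8] proves that rate at every precision, with a matching lower bound. Its estimator reads every state.

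The second cost does not appear to have been studied for this parameter. For reversible chains, the method of [7] already suggests an answer, because one long lag determines the gap (see Appendix A). As [8] points out, the underlying power identity fails without reversibility. Its replacement, the comparison of thinned chains in [8, Lemma 1], loses a constant factor. Chosen observation times have been considered for the different task of detecting irreversibility [2].

We determine the number of probes up to logarithms. Lags of order $\varepsilon/\gamma_{\rm ps}$ and above suffice for relative precision $\varepsilon$. Measuring the small deficit at such a lag costs an additional factor $\varepsilon^{-1}$, and no procedure can avoid this on general chains. On lazy chains the factor can be avoided, because informative transitions leave a lasting trace and can be located by bisection.

From [8] we take the regularized bipartite Laplacian, the separate row and column normalization, and the control of a matrix martingale by occupation counts. Sampling by effective resistance is due to Spielman and Srivastava [12]. Learning resistances by repeatedly halving a regularizer is the Miller–Peng scheme used in [4, Section 4], and weighting a random descent by its inverse probability goes back to Knuth [6]. Our product lemma adapts the stability of singular value approximation under products [1, Theorem 1.8] to inexact degrees and additive regularization. The new ingredient is a bound on backtracking in the resistance metric, which allows transitions to be sampled by resistance without being listed.

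Let $P$ be ergodic, meaning irreducible and aperiodic, on the known set $[d]$, with $d\ge2$. Let $\pi$ be its stationary law, $D_\pi={\rm diag}(\pi)$, $\Pi=\mathbf 1\pi$, and $P^*=D_\pi^{-1}P^TD_\pi$. For a positive vector $\mu$, write $\|f\|_\mu^2=\sum_x\mu_xf_x^2$, and use the same symbol for the operator norm. Then
$$a_k=1-\|P^k-\Pi\|_\pi^2,\qquad \gamma=\gamma_{\rm ps}(P)=\max_{k\ge1}\frac{a_k}k.\tag{1}$$
For $0<p\le1/d$, $0<g\le1$ and $0\le\alpha\le1/2$, let $\mathcal C(d,p,g,\alpha)$ consist of the ergodic chains with $\pi_\star\ge p$, $\gamma_{\rm ps}\ge g$ and $\min_xP_{xx}\ge\alpha$. The class in [8] is the case $\alpha=0$, and *lazy* means $\alpha=1/2$.

A *probe* at time $t$ returns $X_t$. A procedure may know the class parameters, use randomness, and choose each time using earlier answers. It is *forward* if its probe times increase. It *succeeds* if its output satisfies $|\hat\gamma-\gamma|\le\varepsilon\gamma$. Throughout, $c$ and $C$ denote positive universal constants, and
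$$\theta=\max\{g,\alpha,\varepsilon\},\qquad \mathcal L=\log\frac2{pg\delta}.$$

**Theorem 1 (Uniform upper bound).** *Let $0<\varepsilon<1/2$ and $0<\delta<1$. There is a procedure that makes $q$ probes into $X_0,\dots,X_n$, where*
$$q\le\frac{C\mathcal L^6}{p\theta\varepsilon^2},\qquad n\le\frac{C\mathcal L^5}{pg\varepsilon^2},\tag{2}$$
*and succeeds with probability at least $1-\delta$ for every $P\in\mathcal C(d,p,g,\alpha)$ and every initial law. If $\alpha\le\max\{g,\varepsilon\}$, its probe times are fixed in advance.*

Unlike the statistic of [8], this procedure uses the class parameters, and its trajectory is longer by logarithmic factors. We have not optimized those factors.

Let $q^*(d,p,g,\alpha,\varepsilon)$ be the least number of probes into an infinite trajectory with which some procedure succeeds with probability at least $2/3$, for all chains in the class and all initial laws.

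**Theorem 2 (Minimax bounds).** *For $d\ge4$, $0<p\le1/d$, $0<g\le1/32$, $0\le\alpha\le1/2$ and $0<\varepsilon\le10^{-3}$,*
$$\frac c{p\theta\varepsilon^2}\le q^*(d,p,g,\alpha,\varepsilon)\le\frac C{p\theta\varepsilon^2}\log^6\frac6{pg}.\tag{3}$$
*The lower bound remains valid when the stationary law is known.*

Reversible chains need only $\tilde O((p\varepsilon^2)^{-1})$ probes. Thus probe complexity separates reversible from general chains, although their minimax trajectory lengths agree up to logarithms [8, Theorem 2].

**Theorem 3 (Forward procedures).** *There is a universal $c>0$ with the following property. Let $d\ge8$ be a multiple of four and let $0<\varepsilon\le c/d$. A forward procedure that succeeds with probability at least $2/3$ throughout $\mathcal C(d,1/d,c/d^2,1/2)$ needs at least $c\,d^{3/2}\varepsilon^{-2}$ probes.*

On this class, Theorem 1 uses $\tilde O(d\varepsilon^{-2})$ probes. We do not determine the exact complexity of forward procedures on lazy chains.

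Section 2 constructs the estimator and reduces all lags to dyadic ones. Section 3 analyzes bisection and proves Theorem 1. Sections 4 and 5 contain the two lower bounds. Appendix A treats reversible chains and recovery of the full Dirichlet form.

## 2 The estimator and its dyadic lags

Let $F$ be a nonnegative $d\times d$ matrix. Define its bipartite Laplacian form, its ordinary Laplacian, and its resistance at scale $S$ by
$$H_F(f,h)=\sum_{x,y}F_{xy}(f_x-h_y)^2,\qquad \Delta_F=\sum_{x,y}F_{xy}(e_x-e_y)(e_x-e_y)^T,$$
$$R_{F,S}(x,y)=(e_x-e_y)^T\Big(\Delta_F+\frac pSI\Big)^{-1}(e_x-e_y)\le\frac{2S}p.$$
If its row sums $\mu$ and column sums $\mu'$ are positive, put
$$a(F)=1-\sigma_2\big({\rm diag}(\mu)^{-1/2}F\,{\rm diag}(\mu')^{-1/2}\big)^2,$$
where $\sigma_2$ is the second largest singular value. For $F_k=D_\pi P^k$, we have $a(F_k)=a_k$.

Let $T$ be the power of two with $\theta/(2g)<T\le\theta/g$, and set
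$$J=1+\lfloor\log_2(1/g)\rfloor,\quad \kappa=\frac{2J}p,\quad \eta=\frac\varepsilon{3000J},\quad N=\left\lceil\frac{22000J}{p\theta\eta^2}\log\frac{12dJ}{p\delta}\right\rceil.\tag{4}$$
The procedure consists of passes over successive stretches of the trajectory. Within a pass, time is measured from the start of its stretch.

A *plain pass at lag $k$* uses spacing $T'=\max\{k,T\}$ and $M=\lceil NT/T'\rceil$ blocks. It returns the empirical distribution of the pairs $(X_{iT'},X_{iT'+k})$, $0\le i<M$.

A *bisection pass* has a scale $S\le T$, which is a power of two, and a guide $\hat R=R_{F,S}$ computed from earlier passes. Give an interval $B=[s,t]$ the length $|B|=t-s$ and the score
$$\hat W(B)=\hat R(X_s,X_t)+\kappa|B|.$$
For each $0\le i<N$, probe the endpoints of $[iT,iT+S]$. Then probe the midpoint, choose one half with probability proportional to its score, and continue until length one is reached. Let $\varphi(B)$ be the product of the choice probabilities leading to $B$, and define
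$$\Lambda(B)=\frac{\hat W(B)}{\kappa S\varphi(B)},\qquad \omega(B)=\frac{|B|}{S\varphi(B)}\mathbf 1\{\Lambda(B)\le41/\eta\}.\tag{5}$$
For a visited interval, these quantities depend only on probed states. For each dyadic $k\le S$, the pass returns the average over blocks of $\omega(B)e_{X_s}e_{X_t}^T$, where $B=[s,t]$ is the visited interval of length $k$.

We now form $\hat F_k$ for the $J$ dyadic lags $k\le1/g$. If $\alpha\le\max\{g,\varepsilon\}$, use plain passes throughout. Otherwise, run bisection passes at scales $S=1,2,4,\dots,T$. The guide at scale $S$ is $R_{F,S}$, where $F$ is the lag-one output of the preceding pass, and $F=0$ initially. The last of these passes supplies $\hat F_k$ for $k\le T$. Plain passes supply the larger lags.

Let $\hat P_k$ be $\hat F_k$ with its rows normalized. For any $k\le1/g$ with binary expansion $k=k_1+\dots+k_r$, put $\hat a_k=a(\hat F_{k_1}\hat P_{k_2}\cdots\hat P_{k_r})$, or zero if this is undefined. The output is
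$$\hat\gamma=\max_{1\le k\le1/g}\frac{\hat a_k-\varepsilon^2/10}k.\tag{6}$$

Sampling a $(1+\varepsilon)$-grid of lags separately would cost another factor $\varepsilon^{-1}$. The next lemma justifies using products instead. Call a nonnegative matrix $E$ a *$(\zeta,\tau)$-approximation* of $F$ if
$$|H_E(f,h)-H_F(f,h)|\le\zeta\big(H_F(f,h)+\tau\|f\|_\pi^2+\tau\|h\|_\pi^2\big)\quad\text{for all }f,h.\tag{7}$$

**Lemma 1 (Products).** *Let $Q_1,\dots,Q_r$ be stochastic matrices preserving $\pi$. Let $E_i$ be a $(\zeta,\tau)$-approximation of $D_\pi Q_i$, where $0<\tau\le1$ and $r\zeta\le1/100$. Write $\hat Q_i$ for the row normalization of $E_i$, and $a=a(D_\pi Q_1\cdots Q_r)$. Then*
$$|a(E_1\hat Q_2\cdots\hat Q_r)-a|\le23r\zeta(a+3\tau).$$

*Proof.* For a stochastic $Q$, define
$$V_{\mu,Q}(h)=\sum_x\mu_x{\rm Var}_{Q(x,\cdot)}(h)=\|h\|_{\mu Q}^2-\|Qh\|_\mu^2.$$
The variational formula for the second singular value reads
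$$a({\rm diag}(\mu)Q)=\min_{h\text{ nonconstant}}\frac{V_{\mu,Q}(h)}{\min_{b\in\mathbb R}\|h-b\|_{\mu Q}^2}.\tag{8}$$

First consider one factor, and drop its index. Testing (7) on $(e_x,0)$ and $(0,e_x)$ shows that the row sums $\mu$ and the column sums of $E$ lie within a factor $1\pm2\zeta$ of $\pi$, and hence within $e^{\pm3\zeta}$. Put
$$V=V_{\pi,Q},\qquad \hat V=V_{\mu,\hat Q},\qquad u=Qh-\hat Qh,\qquad s^2=V(h)+2\tau\|h\|_\pi^2.$$
Polarize (7) and pair $(Qh,h)$ with $(u,0)$. The true bilinear form vanishes, and the empirical one equals $\|u\|_\mu^2$. Therefore $(1-2\zeta)\|u\|_\pi^2\le\sqrt2\,\zeta s\|u\|_\pi$. Also $V(h)=H_{D_\pi Q}(Qh,h)$ and $\hat V(h)=H_E(Qh,h)-\|u\|_\mu^2$. Consequently
$$\|(Q-\hat Q)h\|_\pi\le2\zeta s,\qquad |\hat V(h)-V(h)|\le2\zeta s^2.\tag{9}$$

For the product, let $\mu_0$ be the row sums of $E_1$ and let $\mu_i=\mu_{i-1}\hat Q_i$. By induction, each $\mu_i$ is within $e^{\pm6r\zeta}$ of $\pi$, and $\mu_{i-1}$ is within that factor of the row sums of $E_i$. Fix $h$ with $\pi h=0$ and $\|h\|_\pi=1$. Set
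$$h_r=h,\qquad h_{i-1}=\hat Q_ih_i,\qquad A^2=\sum_iV_i(h_i).$$
Jensen's inequality gives $\|h_i\|_{\mu_i}\le\|h\|_{\mu_r}$, so $2\|h_i\|_\pi^2\le3$.

Define seminorms by $U_i(f)^2=\|f\|_\pi^2-\|Q_1\cdots Q_if\|_\pi^2$, with $U_0=0$. They are bounded by $\|\cdot\|_\pi$ and satisfy $U_i(h_i)^2=V_i(h_i)+U_{i-1}(Q_ih_i)^2$. Write $U=U_r(h)$. Induction, the triangle inequality in $\mathbb R^2$, and (9) give
$$|U-A|\le\sum_i\|(Q_i-\hat Q_i)h_i\|_\pi\le2r\zeta\sqrt{A^2+3\tau}.$$
Hence $|U^2-A^2|\le5r\zeta(A^2+3\tau)$.

For the empirical product, the numerator in (8) telescopes to $\sum_iV_{\mu_{i-1},\hat Q_i}(h_i)$. This is within $e^{\pm6r\zeta}$ of $\sum_i\hat V_i(h_i)$. By (9) it differs from $A^2$ by at most $9r\zeta(A^2+3\tau)$, and thus from $U^2$ by at most $15r\zeta(U^2+3\tau)$. The denominator lies between $e^{-6r\zeta}$ and $e^{6r\zeta}$. The quotient therefore differs from $U^2$ by at most $23r\zeta(U^2+3\tau)$. Since $\min_hU^2=a$, minimizing proves the claim. $\square$

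## 3 Laplacian concentration under bisection

Write $\Delta=\Delta_{F_1}$, $G_S=(\Delta+\frac pSI)^{-1}$ and $R_S=R_{F_1,S}$. Consider the network with conductances $c_{xy}=\pi_xP_{xy}+\pi_yP_{yx}$, together with an extra vertex joined to each state by conductance $p/S$. Then $R_S$ is its effective resistance, and so is a metric [5]. The next lemma bounds the expected slack in its triangle inequality along a trajectory, uniformly in the starting point.

**Lemma 2 (Nearly geodesic trajectories).** *Let $Q$ be $P$ or $P^*$. For all states $x,y$, integers $t\ge1$, and functions $h$,*
$$\sum_zQ^t(y,z)\big[R_S(x,y)+R_S(y,z)-R_S(x,z)\big]\le\frac{4t}p,\tag{10}$$
$$\|Q^th-h\|_\infty^2\le\frac{2t}p\,h^TG_S^{-1}h.\tag{11}$$

*Proof.* We use the classical fact that a unit current sends at most one unit through any vertex. Abbreviate $G=G_S$, and let $u=Ge_b$ be one of its columns. The minimum principle gives $u\ge0$. Summing $(\Delta+\frac pSI)u=e_b$ over a set $A$ yields
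$$\sum_{x\in A,\,y\notin A}c_{xy}(u_x-u_y)\le1.$$
For $A=\{u\ge u_z\}$ and $A=\{u>u_z\}$, every summand is nonnegative. Thus
$$\sum_yc_{zy}(u_z-u_y)_+\le1,\qquad \sum_yc_{zy}(u_y-u_z)_+\le1.$$
Since $\pi_zQ_{zy}\le c_{zy}$, we obtain $\|Qu-u\|_\infty\le1/p$. Telescoping gives
$$\max_{z,b}\big|[(Q^t-I)G]_{zb}\big|\le t/p.\tag{12}$$

The bracket in (10) equals $2(G_{yy}-G_{zy})+2(G_{zx}-G_{yx})$, so (10) follows from (12). If $\nu$ is a row of $Q^t-I$, then $\nu G\nu^T\le\|\nu\|_1\|\nu G\|_\infty\le2t/p$. Cauchy–Schwarz now proves (11). $\square$

We need three known estimates. The first is $\gamma_{\rm ps}(P^k)\ge\frac14\min\{k\gamma,1\}$ [8, Lemma 1].

The second is Paulin's Bernstein inequality [10], in the form [8, (10)–(11)]. Observe $M$ consecutive states of a chain with stationary minimum at least $p$ and pseudo-spectral gap $\Gamma\ge1/M$, from any initial law. For $0<\eta\le1$, all occupation counts lie within a factor $1\pm\eta$ of $M\pi$, except with probability at most $(2d/p)\exp(-Mp\Gamma\eta^2/36)$.

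The third is the matrix Freedman inequality [13, Theorem 1.2]. For symmetric $D\times D$ martingale differences $Z_i$ with $\|Z_i\|\le b$ and predictable quadratic variation $\Sigma$,
$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge u,\ \|\Sigma\|\le w\Big\}\le2D\exp\Big(-\frac{u^2}{2(w+bu/3)}\Big).$$
We combine them as in [8, Proposition 1].

**Lemma 3 (Block averages).** *In a pass with $M$ blocks, apply the same rule, with fresh randomness, to each block to obtain a positive semidefinite matrix $Y_i$ of order at most $2d$. Suppose that, for a block started from $\pi$,*
$$\mathbb E_\pi Y\preceq I,\qquad \mathbb E_\pi Y^2\preceq vI,\qquad \|Y\|\le v/\eta,\qquad\text{where }\ \frac vM\le\frac{4400J}{Np\theta}.$$
*Then, from any initial law, $\|M^{-1}\sum_iY_i-\mathbb E_\pi Y\|\le2\eta$ with probability at least $1-\delta/(2J)$.*

*Proof.* The initial states $x_i$ of the blocks form a thinned chain. Its spacing is at most $1/g$, so its gap $\Gamma$ satisfies $M\Gamma\ge NTg/4\ge N\theta/8\ge1$. When its occupation counts are within $1\pm\eta$ of $M\pi$, positivity gives
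$$\Big\|\frac1M\sum_i\mathbb E_{x_i}Y-\mathbb E_\pi Y\Big\|\le\eta,\qquad \sum_i\mathbb E_{x_i}Y^2\preceq2MvI.$$
The matrices $Y_i-\mathbb E_{x_i}Y$ are martingale differences of norm at most $v/\eta$. Apply Freedman's inequality with $u=\eta M$ and $w=2Mv$. The total failure probability is at most
$$\frac{2d}p\exp\Big(-\frac{Np\theta\eta^2}{288}\Big)+4d\exp\Big(-\frac{M\eta^2}{5v}\Big)\le\frac\delta{2J},$$
by (4). $\square$

**Proposition 1 (Resistance sampling by bisection).** *Consider a bisection pass at scale $S$. Assume that $S=1$ or that $e^{-1/J}R_S\le\hat R\le e^{1/J}R_S$. Fix a dyadic $k\le S$, and let $z_{xy}$ be vectors of dimension at most $2d$ such that*
$$Z:=\sum_{x,y}F_k(x,y)z_{xy}z_{xy}^T\preceq I,\qquad \|z_{xy}\|_2^2\le\frac{19\kappa}\theta\Big(1+\frac{R_S(x,y)}{\kappa k}\Big).\tag{13}$$
*With probability at least $1-\delta/(2J)$, the lag-$k$ output $E$ satisfies $\|\sum_{x,y}E_{xy}z_{xy}z_{xy}^T-Z\|\le3\eta$.*

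*Proof.* When $S=1$, every weight equals one regardless of the guide, so we may suppose that $\hat R=R_1$.

Consider one stationary block. Fix a dyadic interval $B$ of length $k$, with ancestors $B=B_0\subset\dots\subset B_m=[0,S]$. Here $m<J$. Let $B_i'$ be the sibling of $B_i$. Rearranging the product that defines $\varphi(B)$ gives
$$\Lambda(B)=\frac{\hat W(B_m)}{\kappa S}\prod_{i<m}\frac{\hat W(B_i)+\hat W(B_i')}{\hat W(B_{i+1})}.$$
The first factor is at most $2$. Let $W$ be the score formed with $R_S$, and set $D_i=W(B_i)+W(B_i')-W(B_{i+1})$. The length terms cancel, so $D_i\ge0$ by the triangle inequality. The assumption on the guide implies
$$\Lambda(B)\le2e^2\prod_{i<m}\Big(1+\frac{D_i}{2\kappa|B_i|}\Big).$$

Condition on the trajectory in $B_i$. The new endpoint of $B_{i+1}$ is obtained by running $P$ to the right, or $P^*$ to the left, for $|B_i|$ steps. By (10), the conditional mean of the $i$th factor is at most $1+2/(\kappa p)=1+1/J$. The earlier factors are determined by the trajectory in $B_i$. Integrating from the largest interval downward, we find
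$$\mathbb E_\pi[\Lambda(B)\mid X_t,\ t\in B]\le2e^3<41.\tag{14}$$

Now let $B$ be the visited interval of length $k$, and let $\chi_{xy}$ indicate that its endpoint states are $(x,y)$. Given the trajectory, each of the $S/k$ candidates is visited with probability $\varphi$, which cancels the denominator of $\omega$. Hence (14) and Markov's inequality give
$$(1-\eta)F_k(x,y)\le\mathbb E_\pi[\omega\chi_{xy}]\le F_k(x,y),\qquad \mathbb E_\pi[\omega\Lambda\chi_{xy}]\le41F_k(x,y).$$

Put $Y=\omega\sum_{x,y}\chi_{xy}z_{xy}z_{xy}^T$ and $\ell=19\kappa/\theta$. Then $(1-\eta)Z\preceq\mathbb E_\pi Y\preceq Z$. By (13) and (5),
$$\|Y\|\le e\ell\,\omega\frac{\hat W(B)}{\kappa k}=e\ell\Lambda\,\mathbf 1\{\Lambda\le41/\eta\}.$$
Since $Y^2\preceq\|Y\|Y$, we also have $\mathbb E_\pi Y^2\preceq41e\ell Z$. Lemma 3 applies with $M=N$ and $v=41e\ell\le4400J/(p\theta)$. Adding the bias, which is at most $\eta$, completes the proof. $\square$

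It remains to verify (13) for the bipartite forms. Define
$$\tau_k=\max\{\varepsilon,kg\},\qquad \mathcal N_k(f,h)=H_{F_k}(f,h)+\tau_k\big(\|f\|_\pi^2+\|h\|_\pi^2\big).$$
The following lemma is the only part of the upper bound that uses holding probabilities.

**Lemma 4 (One metric for all lags).** *If $\theta=\alpha$ and $k=2^j\le T$, then for all $f,h,x,y$,*
$$(f_x-h_y)^2\le\frac{19\kappa}\alpha\Big(1+\frac{R_T(x,y)}{\kappa k}\Big)\mathcal N_k(f,h).$$

*Proof.* Let $h_s=P^sh$. Write each row variance as a sum over pairs of destinations, and keep only pairs containing the current state. This gives $\|h_s\|_\pi^2-\|h_{s+1}\|_\pi^2\ge\alpha h_s^T\Delta h_s$. Moreover,
$$H_{F_k}(f,h)=\|f-h_k\|_\pi^2+\|h\|_\pi^2-\|h_k\|_\pi^2.\tag{15}$$
Set $\mathcal E_s=h_s^TG_T^{-1}h_s$. Since $p\|h_s\|_2^2\le\|h\|_\pi^2$ and $1/T<2g/\alpha$,
$$\mathcal E:=\sum_{s<k}\mathcal E_s\le\frac2\alpha\mathcal N_k(f,h).$$

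Partition $\{0,\dots,k-1\}$ into $A_0=\{0\}$ and the integer intervals $A_i=[2^{i-1},2^i)$, $1\le i\le j$. Choose $s_i\in A_i$ minimizing $\mathcal E_s$, and put $s_{j+1}=k$. Then $s_{i+1}-s_i\le3|A_i|$. By (11) and Cauchy–Schwarz,
$$\sum_{i=0}^j\|h_{s_{i+1}}-h_{s_i}\|_\infty\le\sqrt{6J\mathcal E/p}=\sqrt{3\kappa\mathcal E}.$$
Because $|A_j|\ge k/2$,
$$|h_{s_j}(x)-h_{s_j}(y)|^2\le R_T(x,y)\mathcal E_{s_j}\le2R_T(x,y)\mathcal E/k.$$
Finally, (15) gives $|f_x-h_k(x)|^2\le\mathcal N_k(f,h)/p$. Pass from $h_0(y)$ through $h_{s_j}(y)$, $h_{s_j}(x)$ and $h_k(x)$ to $f_x$. The three estimates yield
$$(f_x-h_y)^2\le3\Big(\frac1p+\frac{6\kappa}\alpha+\frac{4R_T(x,y)}{\alpha k}\Big)\mathcal N_k(f,h).$$
The claim follows from $1/p\le\kappa/(4\alpha)$. $\square$

*Proof of Theorem 1.* We first show that, with probability at least $1-\delta$, every dyadic $\hat F_k$ is a $(3\eta,\tau_k)$-approximation of $F_k$. Each pass is analyzed conditionally on the past, which fixes its guide and its initial state. Regard $\mathcal N_k$ as a positive definite matrix of order $2d$, and put $z_{xy}=\mathcal N_k^{-1/2}(e_x,-e_y)$. Then
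$$\|z_{xy}\|_2^2=\sup_{(f,h)\ne0}\frac{(f_x-h_y)^2}{\mathcal N_k(f,h)}\le\frac2{p\tau_k},\qquad \sum_{x,y}F_k(x,y)z_{xy}z_{xy}^T\preceq I.$$

Every plain pass has $M\tau_k\ge N\theta/2$. For $k>T$, this follows from $\tau_k\ge kg$. For $k\le T$, a plain pass is used only when $\theta=\max\{g,\varepsilon\}\le\tau_k$. Lemma 3, with $Y=z_{xy}z_{xy}^T$ at the observed pair and $v=2/(p\tau_k)$, gives (7).

For the bisection passes, we verify the guides inductively. At scale $S$, apply Proposition 1 at lag one to the vectors $G_S^{1/2}(e_x-e_y)$, whose squared norms are $R_S(x,y)$. The output $E$ satisfies
$$\pm(\Delta_E-\Delta)\preceq3\eta G_S^{-1}\preceq6\eta G_{2S}^{-1}.\tag{16}$$
Inverting shows that $R_{E,2S}$ is within $e^{\pm1/J}$ of $R_{2S}$, as the next pass requires. At scale $T$, Lemma 4 verifies (13) for the vectors $z_{xy}$, so Proposition 1 gives (7) at every dyadic $k\le T$. In total, at most $2J$ events of probability at most $\delta/(2J)$ have been excluded.

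The sequence $\tau_k$ is nondecreasing, and it is at most $1$ for $k\le1/g$. Both $a_k$ and $\tau_k$ are at most $\varepsilon+k\gamma$. Lemma 1, with $\zeta=3\eta$ and $r\le J$, therefore gives
$$|\hat a_k-a_k|\le276J\eta(\varepsilon+k\gamma)\le\frac\varepsilon{10}(\varepsilon+k\gamma),\qquad 1\le k\le1/g.\tag{17}$$
In particular, $\hat\gamma\le(1+\varepsilon/10)\gamma$.

For the other direction, let $k_0$ attain (1). If $k_0\gamma\ge\varepsilon/2$, take $k=k_0$. Otherwise take a multiple $k$ of $k_0$ with $\varepsilon/2\le k\gamma\le\varepsilon$. Submultiplicativity then gives $a_k\ge1-(1-k_0\gamma)^{k/k_0}\ge1-e^{-k\gamma}$. In both cases,
$$k\le1/g,\qquad k\gamma\ge\varepsilon/2,\qquad a_k\ge(1-\varepsilon/2)k\gamma.$$
By (17), this lag contributes at least $(1-\varepsilon/2-\varepsilon/10-4\varepsilon/10)\gamma=(1-\varepsilon)\gamma$ to (6).

There are at most $2J$ passes. Each uses at most $(J+1)N$ probes and spans at most $2NT$ transitions. Substituting (4) proves (2). $\square$

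## 4 The minimax lower bound

The hard chains share a slow state, which limits the contribution of every lag above one. They differ in a short corridor of rare states, which controls lag one. The corridor forgets its past quickly, so distant probes give no help in finding it. We express this through a random mapping with resets, in the spirit of coupling from the past [11].

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\delta=1/3$.

For the lower bound, put $m=p/(1-p)\le1/3$ and $b=m/(1-m)\le1/2$. On three *types* $u,v,r$, define
$$K(u,\cdot)=\delta_v,\qquad K(v,\cdot)=K(r,\cdot)=b\delta_u+(1-b)\delta_r.$$
This chain preserves $\nu=(m,m,1-2m)$. It maps $\mathbf 1_v-m$ to $\mathbf 1_u-m$, which has the same norm. Since it is singular, it also annihilates a nonzero centered function.

Let $\beta=2\alpha$ if $\alpha\le1/20$, and $\beta=4/5$ otherwise. The matrix $\bar K=\beta I+(1-\beta)K$ then satisfies
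$$\rho:=\|\bar K-\mathbf 1\nu\|_\nu\ge\max\{1-2\beta,\beta\}\ge\max\{4/5,\,1-4\alpha\}.$$
Set
$$s_0=\max\{g,8\varepsilon,\alpha/16\},\qquad s_1=(1+1000\varepsilon)s_0\le\tfrac1{16},\qquad Q_i=(1-s_i)\bar K+s_i\mathbf 1\nu.$$
Put $\lambda=(1-s_1)\rho\ge3/4$ and $\sigma=(1-\lambda)/(1-p\lambda)$. Then $1-p\sigma\ge12/13$ and $1-\sigma=(1-p\sigma)\lambda\ge9/13$.

The chain $P_i$ has states $w,u,v$ and a reservoir of $d-3$ states of type $r$. It leaves $w$ with probability $(1-p)\sigma$, choosing its new type from $\nu$. From any other state it enters $w$ with probability $p\sigma$, and otherwise updates its type by $Q_i$. On entering the reservoir it chooses a uniform state there. On a step within the reservoir it redraws that state uniformly with probability $1/4$, and otherwise keeps it.

All transitions are positive. Both chains have stationary mass $p$ at each of $w,u,v$, and mass $(1-3p)/(d-3)\ge p$ at each reservoir state. The holding probabilities are at least $9/13$ at $w$, at least $0.86\beta$ at $u$ and $v$, and at least $0.32(1+\beta)$ in the reservoir. Each is at least $\alpha$.

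The centered functions split into three orthogonal invariant subspaces. The function $\mathbf 1_w-p$ has eigenvalue $1-\sigma$. On $\nu$-centered functions of the type that vanish at $w$, the operator is $(1-p\sigma)Q_i$. On centered functions supported in the reservoir, it is multiplication by $\frac34(1-p\sigma)Q_i(r,r)\le1-\sigma$. Hence
$$\|P_1-\Pi\|_\pi=1-\sigma,\qquad \|P_0-\Pi\|_\pi=(1-\sigma)\frac{1-s_0}{1-s_1}\le1-s_0.$$
Both gaps $\gamma_i=\gamma_{\rm ps}(P_i)$ are thus at least $s_0$, and both chains belong to the class. Since $1-\sigma$ is an eigenvalue,
$$8\varepsilon\le\gamma_1=1-(1-\sigma)^2\le\tfrac83(s_1+4\alpha)\le176s_0.$$
For $P_0$, we obtain
$$a_1\le\gamma_1-2(9/13)^2(s_1-s_0),\qquad \frac{a_k}k\le\frac{1-(1-\gamma_1)^k}k\le\gamma_1\Big(1-\frac{\gamma_1}2\Big)\quad(k\ge2).$$
Therefore $\gamma_0\le(1-4\varepsilon)\gamma_1$, and no output succeeds for both chains.

We next construct their stationary trajectories. The process $\mathbf 1\{X_t=w\}$ has the same law in both models, and we reveal all of it. Independently, at each time draw a *coin* of bias $s_i$ and a *seed* whose law does not depend on $i$. The seed has five independent components: $z_t\sim\nu$, $y_t\sim K(r,\cdot)$, a holding bit of bias $\beta$, a renewal bit of bias $1/4$, and a uniform reservoir label.

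Maintain a type and a label at all times. Together they determine $X_t$ whenever $X_t\ne w$. The type becomes $z_t$ if $t=0$, if $X_{t-1}=w$, or if the coin is one. Failing that, it stays unchanged if the holding bit is one. In the remaining case it moves from $u$ to $v$, or from $v$ or $r$ to $y_t$. The label is taken from the seed if $t=0$, if $X_{t-1}$ is outside the reservoir, or if the renewal bit is one. Otherwise the label is retained.

Call a time *quiet* if $y_t=z_t=r$. This has probability $(1-b)(1-2m)\ge\max\{1/6,1-5p\}$. Call a pair $\{2j,2j+1\}$ a *reset* if both times are quiet, both holding bits are zero, and the second renewal bit is one. Pairs are resets independently, with probability at least $c_0=1/3600$. After a reset the type is $r$ and the label comes from its seed, whatever the coins and the past.

Cut time into segments ending at resets. Given the revealed process, the trajectory on a segment is determined by its seeds, its coins, and the seeds of the preceding reset. If every time in the segment is quiet, its type is constantly $r$ and its coins are irrelevant.

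To answer a probe in an unprocessed segment, expose seeds in both directions until the bounding resets, or time zero, are reached. Expose the segment's coins only if it contains a nonquiet time. Outside processed segments, every pair is either a known reset or has unexposed, independent seeds.

Suppose the new probe lies in pair $j$. Conditionally on the history, the probability that pairs $j+l$ and $j+l'$ both lie in its segment, with the latter containing a nonquiet time, is at most
$$10p(1-c_0)^{(\max\{|l|,|l'|\}-2)_+}.$$
Indeed, no pair strictly between $j$ and the farther of the two can be a reset. Summing over $l,l'\in\mathbb Z$ shows that a probe exposes at most $Cp$ coins in expectation.

Only the coins distinguish the models. By the chain rule, the relative entropy between the complete transcripts of $q$ probes is at most
$$Cpq\,{\rm KL}({\rm Ber}(s_0)\,\|\,{\rm Ber}(s_1))\le Cpq\frac{(s_1-s_0)^2}{s_1(1-s_1)}\le C'pq\theta\varepsilon^2.$$
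A procedure succeeding with probability $2/3$ under both models forces total variation at least $1/3$. Pinsker's inequality now gives the lower bound in (3). $\square$

## 5 The forward lower bound

Here the perturbation changes where a jump from a drifting cycle lands, according to the phase at which it leaves. Bisection can recover that phase after detecting the jump. A forward procedure must have looked shortly beforehand. We randomize the perturbation by paired signs, as in uniformity testing [9].

*Proof of Theorem 3.* Let $m=d/2$. The states form a cycle $A=\mathbb Z_m$ and a second set $B$ of size $m$. Let $K(x,x)=3/4$ and $K(x,x+1)=1/4$ on $A$, and let $U$ be the $m\times m$ matrix with all entries $1/m$. Write
$$\tfrac34+\tfrac14e^{2\pi i/m}=\rho e^{i\vartheta},\qquad b=1-\rho,\qquad \lambda=\rho^2=1-\tfrac34\sin^2(\pi/m).$$
Then $1/m\le\vartheta\le2\pi/m$, $b\asymp m^{-2}$, and $\lambda\ge5/8$. Define
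$$P_0=\begin{pmatrix}\rho K&bU\\ bU&\rho(\rho I+bU)\end{pmatrix}.$$
This matrix is lazy, doubly stochastic and normal. Its nontrivial eigenvalues are $1-2b$, the eigenvalue $\lambda$ on centered functions supported in $B$, and $\rho$ times the nontrivial eigenvalues of $K$. Their largest modulus is $\lambda$. Thus $\gamma_0:=\gamma_{\rm ps}(P_0)=1-\lambda^2\asymp b$.

Let $\phi_x=\cos(2\pi x/m)$ on $A$. Pair the states of $B$, and let $\xi$ assign opposite signs within each pair, independently and uniformly across pairs. Extend both vectors by zero. For $0<\mu\le1/2$, put
$$P_\xi=P_0+\frac{\mu b}m\phi\xi^T.$$
These chains are ergodic, lazy and doubly stochastic. Also $\|P_\xi-\Pi\|\le\lambda+\mu b\le1-b/2$, so they belong to the stated class, as does $P_0$.

Since $\xi^TP_0=\lambda\xi^T$ and $\xi^T\phi=0$, all terms of higher order in the perturbation vanish:
$$P_\xi^k=P_0^k+\frac{\mu b}m\psi_k\xi^T,\qquad \psi_k(x)=\lambda^{k-1}{\rm Re}\big(D_ke^{2\pi ix/m}\big)\mathbf 1_A(x),\qquad D_k=\sum_{s<k}e^{is\vartheta}.\tag{18}$$
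We have $|D_k|\le\min\{k,\pi m\}$ for all $k$, and $|D_k|\ge2k/\pi$ for $k\le m/2$.

On the plane spanned by the first cosine and sine of the cycle, $P_\xi^k$ is $\lambda^k$ times a rotation. For $k\le m/2$, let $\psi=\psi_k/\|\psi_k\|_2$, and choose a unit vector $\psi'$ in that plane with $P_\xi^k\psi'=\lambda^k\psi$. Testing the operator between $\psi+\xi/\sqrt m$ and $\psi'+\xi/\sqrt m$ gives
$$\|P_\xi^k-\Pi\|\ge\lambda^k\Big(1+\frac{\mu b|D_k|}{2\sqrt2\,\lambda}\Big).$$
As $\lambda^m\ge c$, this implies $a_k(P_\xi)/k\le(1-c\mu)\gamma_0$. For $k>m/2$, the invariant plane alone gives
$$\frac{a_k(P_\xi)}k\le\frac{1-(1-\gamma_0)^{m/2}}{m/2}\le\Big(1-\frac cm\Big)\gamma_0.$$
Take $\mu$ to be a sufficiently large constant multiple of $\varepsilon$. If $\varepsilon d$ is below a sufficiently small constant, then $\mu\le1/2$ and $\gamma_{\rm ps}(P_\xi)\le(1-4\varepsilon)\gamma_0$ for every $\xi$.

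Start all chains uniformly. For a forward procedure, the likelihood ratio $L_\xi$ of the transcript is the product of $P_\xi^k(x,y)/P_0^k(x,y)$ over consecutive probes. For $x\in A$ and $y\in B$,
$$P_0^k(x,y)=\frac{1-(1-2b)^k}{2m}\ge\frac{c\min\{kb,1\}}m.$$
Together with (18), this shows that for every state $x$, lag $k$, and signs $\xi,\xi'$,
$$\sum_y\frac{P_\xi^k(x,y)P_{\xi'}^k(x,y)}{P_0^k(x,y)}\le1+\frac{C\mu^2b^2\min\{k,m\}^2}{m\min\{kb,1\}}|\xi^T\xi'|\le1+C\mu^2b|\xi^T\xi'|,$$
where the sum is over the support of $P_0^k(x,\cdot)$. The bound is uniform, so it can be iterated even when the lags are chosen adaptively. For independent $\xi$ and $\xi'$,
$$\mathbb E_0\big[(\mathbb E_\xi L_\xi)^2\big]\le\mathbb E\exp\big(Cq\mu^2b|\xi^T\xi'|\big).$$

The variable $\xi^T\xi'$ is twice a sum of $m/2$ independent signs. By its subgaussian tail, the right side is at most $5/4$ when $q\mu^2b\sqrt m$ is below a small constant. The null transcript and the mixture then have total variation at most $1/4$, which excludes success with probability $2/3$ on all these chains. Hence $q\ge c\,m^{3/2}\varepsilon^{-2}$. $\square$

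## A Reversible chains and the Dirichlet form

Lemma 3 and Proposition 1 use only that $g\le\theta\le1$. We may therefore define $T$ and $N$ with $\theta=1$, which has two consequences. The first is the argument of Levin and Peres [7], with the probes counted.

**Corollary 1.** *Let $P\in\mathcal C(d,p,g,0)$ and $0<\varepsilon<1/2$. Each of the following can be achieved with probability at least $1-\delta$, using $O(\mathcal L^6/(p\varepsilon^2))$ probes.*

1. *If $P$ is reversible, a fixed schedule estimates $\gamma$ to relative error $\varepsilon$.*
2. *If $h^T\Delta h\ge g\,{\rm Var}_\pi(h)$ for all $h$, bisection produces a weighted graph $E$ with $(1-\varepsilon)\Delta\preceq\Delta_E\preceq(1+\varepsilon)\Delta$.*

*Proof.* For the first assertion, use plain passes and replace $\tau_k$ by $1$. Lemma 3 with $v=2/p$, followed by Lemma 1 with $r=1$, gives $|\hat a_k-a_k|\le\varepsilon/10$ at every dyadic $k\le T$. Reversibility gives $a_k=1-(1-\gamma)^k$, so $a_T\ge1-e^{-1/2}>0.39$.

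Choose the first dyadic $k$ with $\hat a_k\ge0.3$, and output $1-(1-\hat a_k)^{1/k}$. If $k=1$, then $\gamma\ge1/4$ and the error is at most $\varepsilon/10$. Otherwise $a_{k/2}\le0.35$, so both $a_k$ and $\hat a_k$ lie in $[0.25,0.63]$. On this interval, the logarithmic derivative of $x\mapsto1-(1-x)^{1/k}$ is at most $1/(x(1-x))\le16/3$. The relative error is at most $e^{8\varepsilon/15}-1\le\varepsilon$.

For the second assertion, run the bisection passes through scale $T>1/(2g)$, and let $E$ be the final lag-one output. The proof of (16) did not use holding probabilities. For $\pi h=0$, it gives
$$|h^T(\Delta_E-\Delta)h|\le3\eta\big(h^T\Delta h+2g\|h\|_\pi^2\big)\le9\eta\,h^T\Delta h.$$
Both forms are unchanged by adding a constant to $h$, and $9\eta\le\varepsilon$. $\square$
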